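# Optimal variance estimation in nonparametric regression on a lattice with unknown coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract** Differenced estimators of variance rely on knowing which observations are neighbours. We study a $d$-way lattice whose coordinates and ordering are unknown, with a Hölder mean function and independent, identically distributed sub-Gaussian errors. Let $s$ be the smoothness divided by the dimension of a coordinate. For lattices with equal sides we find the minimax rate, logarithms included, for all $d\ge2$ and $s\ne(d-1)/4$. On these lattices, root-$n$ estimation is possible if and only if $d\ge3$ and $s>d^2/\{4(d-1)\}$. An estimator based on exhaustive search then has the asymptotic variance of the average of the squared errors. On a two-way lattice with both sides growing, no amount of Hölder smoothness permits uniformly root-$n$ estimation. The same holds for the slope of a panel regression with smooth unobserved two-way effects. Finally, for equal sides and $s>(d-1)/4$, low-degree polynomials fail to detect a change of variance that is polynomially larger than the minimax rate.

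## 1 Introduction

Suppose that one response is recorded at each site of a $d$-way lattice, $d\ge2$:
$$
Y_i=m(x_{1,i_1},\dots,x_{d,i_d})+\epsilon_i\qquad(1\le i_l\le N_l,\ l=1,\dots,d).\tag{1}
$$
Here $m$ is an unknown function of smoothness $\alpha$, and the errors are independent copies of a centred variable with variance $\sigma^2$. The coordinates $x_{l,j}\in[0,1]^p$ are *not observed*. Write $n=N_1\cdots N_d$, $s=\alpha/p$ and $\gamma_4=\mathrm E(\epsilon^4)/\sigma^4$.

When the design is observed, $\sigma^2$ can be estimated from differences of neighbouring responses (Rice 1984; Gasser et al. 1986). Tong and Wang (2005) and Wang et al. (2017) combined many lags to reach the optimal asymptotic variance $(\gamma_4-1)\sigma^4$. Hall et al. (1991) and Munk et al. (2005) treated several dimensions. On an equidistant lattice the minimax root mean square error is of order $n^{-2s/d}+n^{-1/2}$, so the root-$n$ threshold is $s=d/4$ (Wang et al. 2008; Cai et al. 2009). Observed random designs were studied by Shen et al. (2020), Aronow and Lopatto (2026) and Dobriban et al. (2026).

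Wang et al. (2017) closed with two further directions. One is a distorted design $x_i=g(i/n)$. The other is a bivariate lattice, where differencing two rows removes a trend that they share. Model (1) combines them and leaves the distortion of each axis arbitrary and unknown. The data must then reveal which rows share a trend.

This is a nonparametric form of the classical problem of estimating the error in an unreplicated layout with interaction (Johnson and Graybill 1972). Model (1) also underlies graphon estimation, permuted tensor models and panels with two-way heterogeneity (Freeman and Weidner 2023). For $p=1$ and equal sides $N$, the mean array can be reconstructed with mean square error of order $n^{-2s/(2s+d)}+N\log N/n$ (Gao et al. 2015; Lee and Wang 2021). A variance estimator that inherits this error is efficient only for $d\ge3$ and $s>d/2$. Lower bounds for reconstruction do not apply to the variance, however, since differencing needs no reconstruction. To our knowledge, neither the minimax rate nor the root-$n$ threshold has been determined.

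This paper determines both. For equal sides $N$, sub-Gaussian errors and $s\ne(d-1)/4$, the minimax root mean square error is of order
$$
r_N=N^{-2s}+\Big(\frac{\log N}{N^{2d-1}}\Big)^{2s/(4s+d)}+\frac{\log N}{N^{d-1}}+N^{-d/2}.\tag{2}
$$
The two middle terms are the cost of the unknown design. For $d\ge3$ they move the threshold to $d^2/\{4(d-1)\}$, strictly between $d/4$ and $d/2$. For $d=2$ they exclude the root-$n$ rate altogether.

The upper bound adapts the model selection method of Laurent and Massart (2000). The main work lies in the lower bounds, which show that a smooth surface sampled at random coordinates can pass for additional white noise. They use the second moment method. Its use to extract the logarithm of the number of clusters goes back to Achlioptas and Naor (2005), and to Banks et al. (2018) for Gaussian models with a fixed number of clusters. Here that number grows polynomially, and the leading part of the second moment must cancel against the change of variance.

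Section 2 gives the estimator and the main theorems. Section 3 compares rates and treats panel regression, and Sect. 4 lists open questions. Proofs are in Appendices 1–6.

## 2 Main results

We first form a variance estimator for every guess at the design and then select one of them. Lower bounds follow.

### 2.1 Candidate estimators

Order the sides as $T=N_1\le\dots\le N_d=N$. We assume throughout that:

1. $m$ belongs to the unit Hölder ball $\mathcal H^\alpha$ on $[0,1]^{pd}$. Its derivatives of order at most $\lceil\alpha\rceil-1$ are bounded by one, and those of top order are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant one.
2. $\mathrm E\exp(\epsilon^2/K^2)\le2$ for a fixed $K\ge2$.

Define
$$
R=\inf_{\tilde\sigma^2}\sup\{\mathrm E(\tilde\sigma^2-\sigma^2)^2\}^{1/2},
$$
where the supremum is over $m$, the coordinates and the error law. Let $R^*\le R$ be the corresponding risk when the errors are normal with variance at most one and the coordinates are independent uniform variables. Constants $c,C>0$ do not depend on the sides or on the resolution $k$ used below. All bounds are for $T$ sufficiently large.

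Fix an integer $a$ with $1/a\le\alpha\le a$. Let $\mathcal P_j$ be the piecewise polynomials of degree less than $a$ on $j^p$ congruent subcubes of $[0,1]^p$. For a list $t=(t_1,\dots,t_M)$ of points of the grid $\{0,n^{-a},\dots,1\}^p$, put
$$
U_j(t)=\{(f(t_1),\dots,f(t_M)):f\in\mathcal P_j\}.
$$
With $j\le N$ and lists $t^l$ of length $N_l$, consider the following subspaces of $\mathbb R^n$ and their weights:
$$
\begin{aligned}
V&=U_j(t^1)\otimes\dots\otimes U_j(t^d),& w_V&=N\log n,\\
V&=U_j(t^1)\otimes\mathbb R^{N_2}\otimes\dots\otimes\mathbb R^{N_d},& w_V&=T\log n.
\end{aligned}
$$
Keep those of dimension $D_V\le n/2$, and add $V=\{0\}$ with weight $T\log n$. If $P_V$ is the orthogonal projection on $V$, the candidate estimator is
$$
\hat\sigma_V^2=\|Y-P_VY\|^2/(n-D_V).
$$
For $a=1$ and $V\neq\{0\}$, this is a weighted sum of squared differences between responses that the guess places in a common cell.

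### 2.2 Estimation methodology

A wrong guess can only raise the expectation of $\hat\sigma_V^2$. We therefore take the smallest candidate, after allowing for the search:
$$
\hat\sigma^2=\min_V(\hat\sigma_V^2+\kappa\pi_V),\qquad \pi_V=\frac{\sqrt{D_Vw_V}+w_V}{n}.
$$
Here $\kappa$ is a large constant depending only on $a,d,p,K$. Let $\bar\sigma^2=n^{-1}\sum_i\epsilon_i^2$.

**Theorem 1** *For all coordinates and every real $k\in[1,T]$,*
$$
\{\mathrm E(\hat\sigma^2-\bar\sigma^2)^2\}^{1/2}\le Ck^{-2s}+C\min\Big\{\frac{\sqrt{k^dN\log n}+N\log n}{n},\ \sqrt{\frac{k\log n}{n}}+\frac{T\log n}{n}\Big\}.
$$

*Remark 1* The estimator uses neither $k$ nor the exact value of $\alpha$. The dimension $k^d$ enters under a square root, whereas it enters the reconstruction error linearly.

### 2.3 Asymptotic results

**Theorem 2** *Let all sides equal $N$, and let $s\ne(d-1)/4$. Then*
$$
cr_N\le R\le Cr_N,
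$$
*with $r_N$ as in (2). The upper bound is attained by $\hat\sigma^2$, and the lower bound holds with normal errors. If $s>(d-1)/4$, then also $R^*\ge cr_N$. At $s=(d-1)/4$ we have $cN^{-2s}\le R\le Cr_N$, which leaves a logarithmic gap.*

**Corollary 3** *Let all sides equal $N\to\infty$. If $d\ge3$ and $s>d^2/\{4(d-1)\}$, then $R\asymp n^{-1/2}$ and, for each fixed error law,*
$$
\sqrt n(\hat\sigma^2-\sigma^2)\xrightarrow{d}\mathcal N\big(0,(\gamma_4-1)\sigma^4\big).
$$
*In every other case $\sqrt n\,R\to\infty$.*

For two-way layouts we also allow unequal sides.

**Theorem 4** *Let $d=2$.*

1. *For every $s>0$ and all $N\ge T$, we have $R\ge R^*\ge c\log T/\sqrt{NT}$.*
2. *If $T\le N\le T^{4s-\eta}$ for a fixed $\eta>0$, then $c\rho/\log n\le R^*\le R\le C\rho\log n$, where*
$$
\rho=\min\big\{(NT)^{-2s/(4s+1)},\ T^{-1}+(NT^2)^{-s/(2s+1)}\big\}.
$$

*Remark 2* Stronger smoothness does not restore the root-$n$ rate for $d=2$. Replace $\mathcal H^\alpha$ by any class containing all sufficiently small multiples of each polynomial. Then $\sqrt n\,R\to\infty$ still holds as $T\to\infty$; see Appendix 4.

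The lower bounds come from two constructions. Call $k$ *admissible* if $k=q^p$ with $q\ge4$ a power of two. Fix $\eta>0$.

**Lemma 5** *Let $k\le T^{1-\eta}$ be admissible, with $k^d\ge N\log k$. Then*
$$
R^*\ge c\min\Big\{\frac{k^{-2s}}{\log n},\ \frac{\sqrt{k^dN\log k}}{n}\Big\}.
$$
*If $k^d\ge N^{1+\eta}$, the divisor $\log n$ can be removed.*

**Lemma 6** *Let $d=2$ and let $k\le T^{1-\eta}$ be admissible. There are constants $c,C_0>0$ such that $R^*\ge c\Delta$ whenever*
$$
0<\Delta\le ck^{-2s},\qquad n\Delta^2e^{C_0\Delta T}\le ck.
$$

The search defining $\hat\sigma^2$ is exponentially large. The next result gives evidence that this is hard to avoid. It uses the low-degree criterion surveyed by Kunisky et al. (2019). Luo and Gao (2024) gave low-degree bounds for reconstructing a graphon.

**Theorem 7** *Let all sides equal $N\to\infty$, let $s>(d-1)/4$ and $\eta>0$, and put $\Delta=n^{-2s/(4s+1)-\eta}$. There are $c>0$ and a random function $m$, lying in $\mathcal H^\alpha$ with probability tending to one, with the following property. Let $\mathbb P_1$ be the law of $Y$ under this $m$, independent uniform coordinates and $\mathcal N(0,1-\Delta)$ errors. Let $\mathbb P_0=\mathcal N(0,I_n)$. Then*
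$$
\sup\{|\mathrm E_1f-\mathrm E_0f|: f\text{ a polynomial},\ \deg f\le N^c,\ \mathrm{Var}_0(f)\le1\}\to0.
$$

For small $\eta$, this $\Delta$ exceeds $r_N$ by a power of $n$.

## 3 Comparisons and an application

### 3.1 Comparison of rates

Table 1 lists the exponents of $1/n$ for equal sides and $p=1$. The fourth column is the exponent of $n^{-1/2}$ plus the reconstruction error quoted in Sect. 1.

**Table 1** Exponents of convergence, ignoring logarithms

| $(d,s)$ | Known equidistant design | Unknown design (Theorem 2) | Reconstruction | Low-degree barrier (Theorem 7) |
|---|---|---|---|---|
| $(2,1/2)$ | 1/2 | 3/8 | 1/3 | 1/3 |
| $(2,3/4)$ | 1/2 | 9/20 | 3/7 | 3/8 |
| $(3,3/4)$ | 1/2 | 5/12 | 1/3 | 3/8 |
| $(3,5/4)$ | 1/2 | 1/2 | 5/11 | 5/12 |

### 3.2 Panel regression

Suppose that an $N\times T$ panel satisfies
$$
Y_{ij}=\theta X_{ij}+f(u_i,v_j)+\epsilon_{ij},\qquad X_{ij}=g(u_i,v_j)+\xi_{ij},
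$$
with unobserved $u_i,v_j\in[0,1]^p$, functions $f,g\in\mathcal H^\alpha$ and $|\theta|\le1$. The pairs $(\epsilon_{ij},\xi_{ij})$ are independent and identically distributed. Their components are centred and uncorrelated, both satisfy assumption 2, and $\mathrm{Var}(\xi)\ge1/4$.

Freeman and Weidner (2023) obtained rates slower than $(NT)^{-1/2}$ in models of this type. With a bounded number of linear factors, the rate $1/\min(N,T)$ is attainable (Armstrong et al. 2022), and this is the parametric rate when $N=T$. Smoothness alone cannot give the parametric rate.

**Corollary 8** *The minimax root mean square error for $\theta$ satisfies the bounds on $R$ in Theorems 2 and 4, with $d=2$. In particular, as $N,T\to\infty$, it is never $O((NT)^{-1/2})$. For $N=T$ and $s\ge1$, its order is exactly $\log N/N$.*

## 4 Discussion

For equal sides, ignorance of the design leaves the rate unchanged when $s<(d-1)/4$. It costs a power of $n$ when $(d-1)/4<s<d^2/\{4(d-1)\}$. Above this range it costs a logarithm for $d=2$, and nothing to first order for $d\ge3$.

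Several questions remain. We have not determined the logarithmic factor at $s=(d-1)/4$ or in part 2 of Theorem 4. Very long panels, general unequal sides for $d\ge3$, and the order of $R^*$ for $s\le(d-1)/4$ are not covered. Theorem 7 concerns low-degree polynomials only. It does not prove hardness for all fast algorithms, and we do not know whether its exponent can be attained in polynomial time.

## Appendix 1: Proof of Theorem 1

Let $\mu=\mathrm EY$, $\Pi=I-P_V$ and $\nu=n-D_V\ge n/2$. Then
$$
\hat\sigma_V^2-\bar\sigma^2=\epsilon^\top M\epsilon+\frac{\|\Pi\mu\|^2+2\langle\Pi\mu,\epsilon\rangle}{\nu},\qquad M=\frac\Pi\nu-\frac In.
$$
We have $\mathrm{tr}\,M=0$, $\|M\|\le2/n$ and $\|M\|_F^2=1/\nu-1/n\le2D_V/n^2$. The Hanson–Wright inequality (Rudelson and Vershynin 2013) and the sub-Gaussian tail bound give, with probability at least $1-4e^{-x}$,
$$
|\epsilon^\top M\epsilon|\le C(\|M\|_F\sqrt x+\|M\|x),\qquad 2|\langle\Pi\mu,\epsilon\rangle|\le\|\Pi\mu\|^2+Cx.
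$$
Each family has at most $e^{Cw_V}$ members. Take $x$ to be a large multiple of $w_V$. With probability at least $1-n^{-4}$, for all $V$,
$$
-\kappa\pi_V\le\hat\sigma_V^2-\bar\sigma^2\le4\|\Pi\mu\|^2/n+\kappa\pi_V.
$$
On this event,
$$
0\le\hat\sigma^2-\bar\sigma^2\le\min_V\{4\|\mu-P_V\mu\|^2/n+2\kappa\pi_V\}.\tag{3}
$$
Since $0\le\hat\sigma^2\le\|Y\|^2/n+C$, the difference $\hat\sigma^2-\bar\sigma^2$ has a bounded fourth moment. The exceptional event therefore contributes $O(1/n)$ to its $L^2$ norm.

Choose the largest $j$ with $\dim\mathcal P_j\le k/2$. If there is none, $k$ is bounded and $V=\{0\}$ suffices. Otherwise round the true coordinates to the grid, which changes each mean by $O(1/n)$. Taylor's theorem on each product of subcubes shows that both resulting spaces approximate $\mu$ entrywise within $C(k^{-s}+1/n)$. Their dimensions are at most $(k/2)^d$ and $kn/(2T)$, so both are retained. Substitution in (3) completes the proof. ∎

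## Appendix 2: Tools for the lower bounds

**Reduction to testing.** Let $\mathbb P_0=\mathcal N(0,I_n)$, which corresponds to $m=0$ and $\sigma^2=1$. Suppose that
$$
\mathrm E_0(d\mathbb P_1/d\mathbb P_0)^2\le C,\tag{4}
$$
and that $\mathbb P_1$ is within total variation distance $1/4$ of a mixture of laws in the model with $\sigma^2=1-\Delta$. For $\mathcal A=\{\tilde\sigma^2\le1-\Delta/2\}$ we have $\mathbb P_1(\mathcal A)^2\le C\mathbb P_0(\mathcal A)$. So either $\mathbb P_0(\mathcal A)\ge1/(4C)$, or the mixture gives $\mathcal A^c$ probability at least $1/4$. The minimax risk is then at least $c\Delta$.

**Moment matching.** Let $\psi_j$ be the orthonormal Hermite polynomials. The density of $\mathcal N(\sqrt z\,b,1-z)$ relative to $\mathcal N(0,1)$ has Hermite coefficients $z^{j/2}\psi_j(b)$. By Mehler's formula, two such densities have inner product
$$
\sum_{j\ge0}z^j\psi_j(b)\psi_j(b')=(1-z^2)^{-1/2}\exp\Big\{\frac{2zbb'-z^2(b^2+b'^2)}{2(1-z^2)}\Big\}.\tag{5}
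$$
Gaussian quadrature provides a bounded variable $b$ whose first $J$ moments are standard normal. For an independent standard normal $\xi$ and $z\le1/2$,
$$
\chi^2\big(\sqrt z\,b+\sqrt{1-z}\,\xi,\ \mathcal N(0,1)\big)=\sum_{j>J}z^j\{\mathrm E\psi_j(b)\}^2\le C_Jz^J,\tag{6}
$$
because the series converges at $z=1/2$ by (5). Moment matching was used for variance estimation by Wang et al. (2008).

**A feature map.** For admissible $k=q^p$ and $r=2^p$, there is a smooth map $\varphi:[0,1]^p\to\mathbb R^k$ with these properties.

- (F1) $\|\varphi\|=1$. The $k$ components split into $r$ classes, and at each point at most one component per class is nonzero.
- (F2) For uniform $x$, the law of $\varphi(x)$ is symmetric, $\mathrm E\varphi\varphi^\top=I/k$, and each component is nonzero with probability at most $r/k$.
- (F3) For any array $B$, the function $m_B=\langle B,\varphi(x_1)\otimes\dots\otimes\varphi(x_d)\rangle$ has Hölder norm at most $Ck^s\max|B|$.

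To construct it for $p=1$, join each of $\pm e_j$ to each of $\pm e_{j+1}$ by a quarter circle, with $j$ taken modulo $q$. This connected graph has all degrees equal to four. Let $\varphi$ follow an Euler circuit, spending time $1/(4q)$ on each arc. Use one smooth parametrisation for all arcs, constant near the endpoints and symmetric under reversal.

The law of $\varphi$ is then invariant under cyclic shifts and under sign changes of single components. The two classes are the even and odd indices. For general $p$, take the tensor product of $p$ such maps. Properties (F1) and (F2) follow. Derivatives of $m_B$ of order $j$ are bounded by $C_jq^j\max|B|$, which gives (F3).

Let $Z$ be an $M\times k$ matrix with independent rows distributed as $\varphi(x)$, and put $h=M/k$. Call $Z$ *regular* if each column has at most $2rh$ nonzero entries.

**Lemma 9** *Let $k\le M^{1-\eta}$ with $M$ large. Let $Z'$ be an independent copy of $Z$, and let $\mathcal E$ be the event that both are regular. Put $A=Z^\top Z'$ and $W=(\|A\|_F^2-M)/h$.*

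1. *$\mathrm P(\mathcal E^c)\le2ke^{-h/3}$. On $\mathcal E$, we have $\|Z\|^2\le Ch$, $\|A\|\le Ch$ and $|W|\le CM$.*
2. *$\mathrm E(e^{c\|A\|^2/h};\mathcal E)\le Ck$.*
3. *For a constant $c_1>0$ and all $0\le\lambda\le c_1\log k$, $\mathrm E(e^{\lambda|W|};\mathcal E)\le4e^{C\lambda^2}$.*

*Proof* The probability bound is Chernoff's inequality. For regular $Z$, Cauchy–Schwarz in each row gives $\|Z\|^2\le2rh$. Hence $\|A\|\le2rh$ and $\|A\|_F^2\le2rhM$, proving part 1.

By symmetry we may insert independent random signs $\zeta_i$ and write $A=\sum_i\zeta_i\varphi_i\varphi_i'^\top$. On $\mathcal E$, both variance matrices $Z^\top Z$ and $Z'^\top Z'$ of this series have norm at most $2rh$. The matrix Rademacher inequality (Tropp 2012) bounds the conditional probability of $\|A\|\ge t$ by $2k\exp\{-t^2/(4rh)\}$. This proves part 2.

For part 3, write $hW=\sum_{a,b}\Xi_{ab}$, where
$$
\Xi_{ab}=\Big(\sum_i\zeta_i\varphi_{ia}\varphi'_{ib}\Big)^2-\sum_i\varphi_{ia}^2\varphi_{ib}'^2.
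$$
Split the pairs $(a,b)$ into $r^2$ groups according to their classes. By convexity it suffices to bound $\mathrm E\exp(t\sum\Xi_{ab})$ by $2e^{C\lambda^2}$ for one group, with $|t|=r^2\lambda/h>0$. We fix a regular $Z$ and impose no condition on $Z'$.

Let $n_{ab}$ count the $i$ with $\varphi_{ia}\varphi'_{ib}\ne0$. Within a group these index sets are disjoint, so the $\Xi_{ab}$ are independent given $Z,Z'$. Each is centred, has subexponential norm at most $Cn_{ab}$, and vanishes if $n_{ab}\le1$. Also $|\Xi_{ab}|\le n_{ab}^2\le2rhn_{ab}$. Averaging over the signs therefore gives $\mathrm E_\zeta e^{t\Xi_{ab}}\le g(n_{ab})$, where
$$
g(j)=1+Ct^2j(j-1)+e^{2r^3\lambda j}\,1\{j>j_0\},\qquad j_0=c/|t|.
$$

For fixed $a$ the counts $n_{ab}$ are multinomial, and they are independent for different $a$. Multinomial counts are negatively associated (Joag-Dev and Proschan 1983). As $g$ is positive and nondecreasing, $\mathrm E\prod g(n_{ab})\le\prod\mathrm Eg(n_{ab})$.

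Each count is binomial with mean at most $\mu=2r^2h/k$. Thus $\mathrm En_{ab}(n_{ab}-1)\le\mu^2$ and $\mathrm P(n_{ab}=j)\le(e\mu/j)^j$. For $c_1$ small, the last term of $g$ has expectation at most
$$
\sum_{j>j_0}\big(C\lambda e^{2r^3\lambda}/k\big)^j\le2^{1-j_0}.
$$
Since $j_0\ge cM^\eta/\log M$, we have $k^22^{-j_0}\to0$. The product is therefore at most $\exp\{Ck^2t^2\mu^2+o(1)\}\le2e^{C\lambda^2}$. ∎

**Lemma 10** *Let $Z,Z'$ be real matrices with $n$ rows, all of unit norm. Put $\Gamma=ZZ^\top$, $\Gamma'=Z'Z'^\top$, $A=Z^\top Z'$ and $\Lambda=\max(\|\Gamma\|,\|\Gamma'\|,\|A\|^2)$. The function*
$$
F(z)=\det\{I-z^2(\Gamma-I)(\Gamma'-I)\}^{-1/2},\qquad F(0)=1,
$$
*is analytic for $|z|^2\Lambda\le1/8$, and there*
$$
\Big|\log F(z)-\frac{z^2}{2}(\|A\|_F^2-n)\Big|\le8|z|^4\Lambda(n+\|A\|_F^2).
$$

*Proof* Near zero, $\log F(z)=\sum_{j\ge1}z^{2j}t_j/(2j)$, where $t_j=\mathrm{tr}[\{(\Gamma-I)(\Gamma'-I)\}^j]$. In particular $t_1=\|A\|_F^2-n$. Expand $t_j$ into $4^j$ signed traces of subwords of $(\Gamma\Gamma')^j$. Since $\Lambda\ge1$, an empty word or a pure power has trace at most $\Lambda^{j-1}n$.

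Any other word is, cyclically, $\prod_{i=1}^v\Gamma^{a_i}\Gamma'^{b_i}$ with positive exponents summing to some $\ell$. Its trace satisfies
$$
\Big|\mathrm{tr}\prod_{i=1}^v(Z^\top Z)^{a_i-1}A(Z'^\top Z')^{b_i-1}A^\top\Big|\le\Lambda^{\ell-v-1}\|A\|_F^2.
$$
Each of its $\ell-2v$ adjacent pairs of equal letters requires a deleted letter between them. Hence $2\ell-2v\le2j$. It follows that $|t_j|\le4^j\Lambda^{j-1}(n+\|A\|_F^2)$. Summing over $j\ge2$ proves the lemma. ∎

A Gaussian integral shows that, for $0<z<1/\max(\|\Gamma\|,\|\Gamma'\|)$, the number $F(z)$ is the inner product in $L^2(\mathbb P_0)$ of the likelihood ratios of
$$
\mathcal N\big(0,(1-z)I+z\Gamma\big)\quad\text{and}\quad\mathcal N\big(0,(1-z)I+z\Gamma'\big).\tag{7}
$$

## Appendix 3: Proof of Lemma 5

Draw independent uniform coordinates. Let $Z_l$ have rows $\varphi(x_{l,j})$, and put $Z=Z_1\otimes\dots\otimes Z_d$, $h_l=N_l/k$ and $H=\prod_lh_l=n/k^d$. Take $m=\sqrt\Delta\,m_B$, where $B$ has independent standard normal entries, and take $\mathcal N(0,1-\Delta)$ errors. Suppose that
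$$
\Delta^2\le\varepsilon\,\frac{k^dN\log k}{n^2}=\frac{\varepsilon N\log k}{nH}\tag{8}
$$
for a small constant $\varepsilon$. Let $\mathbb P_1$ be the law of $Y$ given that all $Z_l$ are regular. This event has probability tending to one.

**The second moment.** Introduce an independent copy of the coordinates, and define $A_l,W_l$ as in Lemma 9. Expectations in this part are conditional on regularity. We have $A=\bigotimes_lA_l$, $\|\Gamma\|\le CH$ and $\Lambda\le CH^2$. Since $k^d\ge N\log k$, (8) gives $\Delta^2H^2\le\varepsilon$. For small $\varepsilon$, therefore, $\Delta\|\Gamma\|<1$ and $\Delta^2\Lambda\le1/16$.

By (7), the left side of (4) equals $\mathrm EF(\Delta)$. Lemma 10 gives
$$
\log F(\Delta)\le\Delta^2S+16\Delta^4n\Lambda,\qquad S=\big|\|A\|_F^2-n\big|=n\Big|\prod_l(1+W_l/k)-1\Big|.\tag{9}
$$
By Cauchy–Schwarz, it suffices to bound the exponential moment of twice each term.

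Expanding the product yields $\Delta^2S\le\sum_{L\ne\emptyset}X_L$, where $L$ ranges over subsets of $\{1,\dots,d\}$ and
$$
X_L=\varepsilon N\log k\prod_{l\in L}\frac{|W_l|}{N_l}\prod_{l\notin L}\frac1{h_l}.
$$
If $L=\{l\}$, then $X_L=\varepsilon(h_d/H)|W_l|\log k\le|W_l|\log k/h_1=o(1)|W_l|$.

If $|L|\ge2$, let $l=\max L$ and let $j$ be another element. Then $(N/N_l)\prod_{i\notin L}h_i^{-1}\le1$. This is clear if $l=d$; otherwise the factor $h_d^{-1}=k/N$ is present. Using $|W_i|\le CN_i$, we obtain
$$
X_L\le C\varepsilon\log k\,\frac{|W_j||W_l|}{N_j}\le\frac{C\log^3k}{T}|W_j|+C\varepsilon\log k\,|W_l|\,1\{|W_l|>\log^2k\}.
$$
For small $\varepsilon$ and large $T$, it follows that
$$
2\Delta^2S\le\sum_l\Big(|W_l|+\frac{c_1}2\log k\,|W_l|\,1\{|W_l|>\log^2k\}\Big).
$$
The summands are independent, and $k\ge N^{1/d}\to\infty$. By part 3 of Lemma 9, the exponential moment of each is at most
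$$
\mathrm Ee^{|W_l|}+e^{-(c_1/4)\log^3k}\,\mathrm Ee^{c_1|W_l|\log k}\le C+Ce^{-(c_1/4)\log^3k+C\log^2k}\le C.
$$

For the second term of (9), use $\Lambda\le CH+C(H/h_d)^2\|A_d\|^2$. Since $n\ge NT$ and $H\ge h_1h_d$, (8) gives
$$
\Delta^4n\Lambda\le\frac{C\log^2k}{h_1}\Big(1+\frac{\|A_d\|^2}{h_d}\Big).
$$
Part 2 of Lemma 9 and Jensen's inequality bound the required exponential moment by $\exp(C\log^3k/h_1)$, which tends to one. This proves (4).

**Membership of the Hölder ball.** With probability tending to one, $\max|B|\le2\sqrt{\log n}$. If $\Delta\le ck^{-2s}/\log n$, then (F3) puts $m$ in $\mathcal H^\alpha$ on this event. The reduction to testing gives the first assertion.

Now suppose $k^d\ge N^{1+\eta}$. Replace the entries of $B$ by independent copies of the bounded variable in (6). Then $\Delta\le ck^{-2s}$ ensures $m\in\mathcal H^\alpha$. It remains to show that the law of $Y$ changes by $o(1)$ in total variation.

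Fix regular coordinates and set $\tau=\Delta\|Z\|^2/(1-\Delta)$. By (8), $\tau\le N^{-\eta/3}$. For either law of $B$, the data can be generated from $O=\sqrt\tau B+\xi$, with $\xi$ standard normal. To do so, add to $\sqrt{\Delta/\tau}\,ZO$ an independent centred normal vector with covariance
$$
(1-\Delta)I-(\Delta/\tau)ZZ^\top\succeq0.
$$
By (6) with $z=\tau/(1+\tau)$, the two laws of $O$ have chi-square divergence at most $\exp(C_Jk^d\tau^J)-1$. This tends to zero for a large fixed $J$. ∎

## Appendix 4: Proof of Lemma 6

Let $B$ be a $k\times k$ Hadamard matrix, so that its entries are $\pm1$ and $BB^\top=kI$. Take $m=\sqrt\Delta\,m_B\in\mathcal H^\alpha$, uniform coordinates and $\mathcal N(0,1-\Delta)$ errors. Let $Z$ be the $T\times k$ feature matrix of the short axis, and put $h=T/k$. Let $\mathbb P_1$ be the law of $Y$ given that $Z$ is regular.

Given $Z$, the data are $N$ independent vectors in $\mathbb R^T$, each with random mean $\sqrt\Delta\,u$, where $u=ZB\varphi(x)$. By (F1) and (F2), $u$ is symmetric, its entries are bounded by $r$, and $\mathrm E(uu^\top\mid Z)=ZZ^\top$.

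Let $(Z',u')$ be an independent copy, and put $G=\langle u,u'\rangle$. Given $Z,Z'$, in the notation of Lemma 9,
$$
\mathrm E\|u\|^2=T,\qquad \mathrm EG^2=T+hW,\qquad |G|\le rG_*\le r^2T,
$$
where $G_*=\max_{a,b}|(B^\top AB)_{ab}|$. By (5) and symmetry, the left side of (4) is $\mathrm E(\Phi^N\mid\mathcal E)$, where $t=\Delta/(1-\Delta^2)$ and
$$
\Phi=\mathrm E\{\omega\cosh(tG)\mid Z,Z'\},\qquad \omega=(1-\Delta^2)^{-T/2}e^{-t\Delta(\|u\|^2+\|u'\|^2)/2}.
$$
The hypotheses give $T\Delta^2\le c$, so
$$
\omega=1+\tfrac12\Delta^2(T-\|u\|^2-\|u'\|^2)+O(\Delta^4T^2).
$$
Thus $\omega\le1+C\Delta^2T$, and its conditional mean is $1-\Delta^2T/2+O(\Delta^4T^2)$. Now use $\cosh y\le1+y^2/2+y^4e^{|y|}$. The terms $\pm\Delta^2T/2$ cancel, leaving
$$
\Phi\le1+\tfrac12\Delta^2hW+C\Delta^4(T+G_*^2)\,e^{2r^2\Delta T}(T+h|W|).
$$
Set $C_0=2r^2+1$ and $\varepsilon=n\Delta^2e^{C_0\Delta T}/k\le c$. Since $(\Delta T)^2\le e^{\Delta T}$, we have $n\Delta^4T^2e^{2r^2\Delta T}\le\varepsilon k$. Hence
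$$
N\log\Phi\le\frac\varepsilon2|W|+C\varepsilon\,\frac{T+G_*^2}{T^2}(k+|W|)\le C\varepsilon|W|+\frac{C\varepsilon}{h}\Big(1+\frac{G_*^2}{T}\Big).
$$

Before conditioning on $\mathcal E$, each entry of $B^\top AB$ is a sum of $T$ independent symmetric terms bounded by $r$. Hoeffding's inequality gives $\mathrm Ee^{cG_*^2/T}\le2k^2$. By Jensen's inequality, twice the last term has exponential moment at most $C\exp(C\log k/h)\le C$. Part 3 of Lemma 9 handles twice the first term when $\varepsilon$ is small. Cauchy–Schwarz gives (4), and the lemma follows. ∎

For Remark 2, note that the proof of (4) used only (F1) and (F2), as properties of the law of $\varphi$. Fix $k$. Draw coordinates uniformly from $2k$ points, and let $\varphi$ be a polynomial map sending these points to $\pm e_1,\dots,\pm e_k$. Take $\Delta=c\log k/\sqrt n$. As $T\le\sqrt n$, the condition $n\Delta^2e^{C_0\Delta T}\le ck$ holds for a small $c$ independent of $k$. The function $m$ is a vanishing multiple of a fixed polynomial. Hence $\liminf\sqrt n\,R\ge c\log k$ for arbitrarily large $k$.

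## Appendix 5: Proofs of Theorems 2 and 4 and their corollaries

**Theorem 2.** Put $k_*=(N^{2d-1}/\log N)^{1/(4s+d)}$, so that the second term of (2) is $k_*^{-2s}$. Apply Theorem 1 with $k=\min(k_*,N)$ and use $\mathrm E(\bar\sigma^2-\sigma^2)^2\le C/n$. This gives $R\le Cr_N$ for all $s$.

Comparing $\mathbb P_0$ with $\mathcal N(0,(1-n^{-1/2})I)$ gives $R^*\ge cN^{-d/2}$.

Next choose an admissible $k\in[N,CN]$ and coordinates with $\varphi(x_{l,j})=e_j$. Take $m=\sqrt\Delta\,m_B$ with $\Delta=ck^{-2s}$, independent bounded entries as in (6), and $\mathcal N(0,1-\Delta)$ errors. The responses are independent, and (4) holds once $J>d/(2s)$. Thus $R\ge cN^{-2s}$. For $s<(d-1)/4$ this term dominates (2).

For $s>(d-1)/4$ the second term dominates the first. If also $s<d(d-1)/2$, an admissible $k\asymp k_*$ satisfies $k\le N^{1-\eta}$ and $k^d\ge N^{1+\eta}$ for some $\eta>0$. Lemma 5 then gives $R^*\ge ck_*^{-2s}$. If $s\ge d(d-1)/2$, the second term is at most a constant times the third.

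For $d\ge3$ the third term is dominated by the fourth. For $d=2$ it is the lower bound in part 1 of Theorem 4. ∎

**Corollary 3.** The second term of (2) is $o(N^{-d/2})$ exactly when $4s(d-1)>d^2$. The first term then is too, and so is the third if $d\ge3$. In this case Theorem 1 gives $\sqrt n(\hat\sigma^2-\bar\sigma^2)\to0$ in $L^2$, and the central limit theorem applies to $\bar\sigma^2$.

Otherwise $\sqrt n\,r_N\to\infty$; at $4s(d-1)=d^2$ this is due to the logarithm. At the exceptional value $s=(d-1)/4$, the bound $R\ge cN^{-2s}$ suffices. ∎

**Theorem 4.** For part 1, choose an admissible $k\asymp T^b$ with $b=\min\{1/2,1/(4s)\}$, and put $\Delta=c\log T/\sqrt n$. Then $\Delta=o(k^{-2s})$ and $n\Delta^2e^{C_0\Delta T}\le c^2T^{cC_0}\log^2T=o(k)$ for small $c$. Lemma 6 applies.

For part 2, let $k_1=n^{1/(4s+1)}$ and $k_2=(NT^2)^{1/(4s+2)}$. Both are at most $T^{1-\eta'}$ for some $\eta'>0$. They satisfy
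$$
k_1^{-2s}=\sqrt{k_1/n},\qquad k_2^{-2s}=\frac{k_2}{T\sqrt N},\qquad\rho=\min(k_1^{-2s},\,T^{-1}+k_2^{-2s}).
$$
Theorem 1 at these two values gives the upper bound.

Lemma 6 with $k\asymp k_1$ gives $R^*\ge c\min(k_1^{-2s},T^{-1})$. Now take an admissible $k\asymp k_2$. If $k^2<N\log k$, then $k_2^{-2s}\le C\sqrt{\log n}/T$, and the preceding bound suffices. Otherwise $T^{-1}\le Ck_2^{-2s}$, and Lemma 5 gives $R^*\ge ck_2^{-2s}/\log n\ge c\rho/\log n$. ∎

**Corollary 8.** The arrays $X$ and $(Y\pm X)/3$ satisfy model (1) and its assumptions. If $v$ and $v_\pm$ are their error variances, then $\theta=9(v_+-v_-)/(4v)$. Estimate the three variances by $\hat\sigma^2$, truncating the estimate of $v$ below at $1/4$. The error for $\theta$ is at most a constant times the sum of the three errors. This proves the upper bounds.

All our lower bounds use normal errors with $\sigma^2\le1$. Given such an array $Y^0$, generate an independent standard normal array $Y^1$, and set $X=(Y^0+Y^1)/2$ and $Y=(Y^0-Y^1)/2$. The panel model holds with
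$$
\theta=\frac{\sigma^2-1}{\sigma^2+1},\qquad g=\frac m2,\qquad f=\frac{(1-\theta)m}{2}.
$$
Since $\sigma^2$ is a Lipschitz function of $\theta\in[-1,0]$, the lower bounds transfer. ∎

## Appendix 6: Proof of Theorem 7

Use the normal array $B$ of Appendix 3, without conditioning on regularity, and take an admissible $k\asymp n^{1/(4s+1)}$. Since $s>(d-1)/4$, we have $k\le N^{1-\eta'}$ for some $\eta'>0$. Also $\Delta k^{2s}\log n\to0$, so $m\in\mathcal H^\alpha$ with probability tending to one.

Write $F(z)=\sum_jf_jz^j$ for the function in Lemma 10, formed from two independent sets of coordinates. Hermite coefficients of degree $j$ of the likelihood ratios in (7) are proportional to $z^{j/2}$. By Parseval's identity, the square of the supremum in the theorem, taken over degree at most $D$, is
$$
\sum_{j=1}^D\Delta^j\,\mathrm Ef_j.\tag{10}
$$

Fix $0<b<\eta$ so small that $N^b\le k$. Consider the event that all feature matrices are regular, and that $|W_l|\le N^b$ and $\|A_l\|^2\le N^{1+b}/k$ for every $l$. By Lemma 9, its complement has probability at most $\exp(-N^{b'})$ for some $b'>0$. On this event, with $S$ as in (9),
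$$
S\le CnN^b/k,\qquad\Lambda\le Cn^{1+b}/k^d.
$$
For complex $|z|\le n^{\eta/2}\Delta$ we have $|z|^2\le Ckn^{-1-\eta}$. Since $d\ge2$, the quantities $|z|^2S$, $|z|^2\Lambda$ and $|z|^4n\Lambda$ all tend to zero. Lemma 10 gives $|F(z)|\le2$, and Cauchy's estimate gives $\Delta^j|f_j|\le2n^{-j\eta/2}$.

For arbitrary coordinates, $\Lambda$ and $\|A\|_F^2$ are at most $n^2$. The same argument on the disc $|z|\le n^{-2}$ gives $|f_j|\le2n^{2j}$. Therefore (10) is at most
$$
Cn^{-\eta/2}+2Dn^{2D}\exp(-N^{b'}),
$$
which tends to zero for $D\le N^{b'/2}$. ∎

## References

Achlioptas D, Naor A (2005) The two possible values of the chromatic number of a random graph. Ann Math 162:1335–1351

Armstrong TB, Weidner M, Zeleneev A (2022) Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639

Aronow PM, Lopatto P (2026) Nearly-minimax variance estimation under rough random design. arXiv:2607.13170

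Banks J, Moore C, Vershynin R, Verzelen N, Xu J (2018) Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. IEEE Trans Inf Theory 64:4872–4894

Cai TT, Levine M, Wang L (2009) Variance function estimation in multivariate nonparametric regression with fixed design. J Multivar Anal 100:126–136

Dobriban E, Mukherjee R, Robins JM, Wang Z (2026) Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783

Freeman H, Weidner M (2023) Linear panel regressions with two-way unobserved heterogeneity. J Econom 237:105498

Gao C, Lu Y, Zhou HH (2015) Rate-optimal graphon estimation. Ann Stat 43:2624–2652

Gasser T, Sroka L, Jennen-Steinmetz C (1986) Residual variance and residual pattern in nonlinear regression. Biometrika 73:625–633

Hall P, Kay JW, Titterington DM (1991) On estimation of noise variance in two-dimensional signal processing. Adv Appl Probab 23:476–495

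Joag-Dev K, Proschan F (1983) Negative association of random variables with applications. Ann Stat 11:286–295

Johnson DE, Graybill FA (1972) Estimation of $\sigma^2$ in a two-way classification model with interaction. J Am Stat Assoc 67:388–394

Kunisky D, Wein AS, Bandeira AS (2019) Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636

Laurent B, Massart P (2000) Adaptive estimation of a quadratic functional by model selection. Ann Stat 28:1302–1338

Lee C, Wang M (2021) Statistical and computational efficiency for smooth tensor estimation with unknown permutations. arXiv:2111.04681

Luo Y, Gao C (2024) Computational lower bounds for graphon estimation via low-degree polynomials. Ann Stat 52:2318–2348

Munk A, Bissantz N, Wagner T, Freitag G (2005) On difference-based variance estimation in nonparametric regression when the covariate is high dimensional. J R Stat Soc B 67:19–41

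Rice JA (1984) Bandwidth choice for nonparametric regression. Ann Stat 12:1215–1230

Rudelson M, Vershynin R (2013) Hanson–Wright inequality and sub-Gaussian concentration. Electron Commun Probab 18(82):1–9

Shen Y, Gao C, Witten D, Han F (2020) Optimal estimation of variance in nonparametric regression with random design. Ann Stat 48:3589–3618

Tong T, Wang Y (2005) Estimating residual variance in nonparametric regression using least squares. Biometrika 92:821–830

Tropp JA (2012) User-friendly tail bounds for sums of random matrices. Found Comput Math 12:389–434

Wang L, Brown LD, Cai TT, Levine M (2008) Effect of mean on variance function estimation in nonparametric regression. Ann Stat 36:646–664

Wang WW, Lin L, Yu L (2017) Optimal variance estimation based on lagged second-order difference in nonparametric regression. Comput Stat 32:1047–1063
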